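\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propn}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Datalog}{Datalog$^\neg$}
\newcommand{\DL}{\mathit{DL}}
\newcommand{\pl}{\partial_{||}}
\newcommand{\non}{{\sim}}
\newcommand{\mt}[1]{\mathtt{#1}}
\newcommand{\IF}{\;\mbox{:-}\;}
\newcommand{\NOT}{\mathtt{not}\ }
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\lx}{\mathsf{x}}
\newcommand{\ly}{\mathsf{y}}
\newcommand{\lz}{\mathsf{z}}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\lf}{\mathsf{f}}
\newcommand{\val}{\mathit{val}}
\newcommand{\sep}{\mathit{sep}}
\newcommand{\Half}{\mathit{Half}}
\newcommand{\Elim}{\mathit{Elim}}
\newcommand{\Sim}{\mathit{Sim}}

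\title{Stratifiability of Monadic Defeasible Theories is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which defeasible theories can be executed exactly by a system that supports only stratified negation, when any compilation is allowed.
We prove that this is undecidable for the defeasible logic $\DL(\partial)$, even if all derived predicates are unary, each rule follows at most one edge of a single binary relation, and the data is a tree.
The data is finite, and the target may be any stratified \Datalog{} program, of any arity, without built-in order or arithmetic.
When a compilation exists, no computable function of the theory bounds the number of strata it needs.
The same holds for call-consistent monadic \Datalog{} programs under the well-founded semantics.
We also obtain a theory of this form that has no stratified compilation, yet is too weak to let stratified programs solve the win-move game.
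\end{abstract}

\section{Introduction}

An implementer who compiles defeasible theories to \Datalog{} soon finds that few Datalog systems support recursion through negation.
Many accept only stratified programs.
Maher \cite{Maher21} meets this difficulty by looking for structure in the compiled program.
For the scalable logic $\DL(\pl)$ of \cite{sdl}, his compiled program is always call-consistent, and is stratified if the theory is hierarchical.
For the variant $\DL(\pl^*)$ it is always stratified.
For the conventional logic $\DL(\partial)$ he observes that the corresponding metaprogram is not even call-consistent.

These are sufficient conditions, tied to one compilation.
Behind them lies the question of which theories a stratified system can execute by \emph{any} compilation.
Some theories cannot be executed, because no stratified program finds the winning positions of a game \cite{Dahlhaus,Kolaitis}.
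One would like an algorithm that either produces a stratified program or reports that there is none, perhaps by finding a game inside the theory.

For unrestricted rules this is too much to hope for, since it is already undecidable whether recursion can be removed from a Datalog program \cite{GMSV}.
For monadic and guarded rules, however, such questions usually become decidable.
That is so for the removal of recursion from monadic Datalog \cite{CGKV}, from the modal $\mu$-calculus \cite{Otto}, and from guarded fixedpoint definitions \cite{BtCO,BOW}.
It is also so for the removal of fixedpoint alternation from B\"uchi definitions over infinite trees \cite{CKLV}.

In this paper we show that the removal of recursion through negation is different.
We consider \emph{modal} theories of $\DL(\partial)$, in which derived predicates are unary and a rule inspects only an object and at most one of its successors in a single binary relation.
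The results are as follows.
\begin{itemize}
\item
It is undecidable whether a modal theory can be executed by a stratified program.
This holds over all finite databases, over acyclic databases, and over trees.
\item
Among the modal theories that can be so executed, the number of strata needed has no computable bound.
\item
Both statements also hold for call-consistent modal \Datalog{} programs under the well-founded semantics.
\item
The game is not the only obstruction.
Some modal theory cannot be executed by a stratified program, although on databases with at most $h$ objects a three-variable program with $O((\log\log h)^2)$ strata suffices.
No fixed sequence of stratified programs and calls to this theory solves the game.
\end{itemize}
Throughout, facts are supplied only for extensional predicates.
Target programs may have any arity, but no built-in order or arithmetic.
Some such restriction is necessary, since stratified programs express all polynomial-time queries on ordered databases \cite{AHV}.
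We claim nothing about source theories interpreted in $\DL(\pl)$.

The proof hides the run of a tree automaton in the values of games attached to the tree, and attaches further hidden runs to the games.
A program that separates the automaton's two languages can then read all the values below any first error in this structure.
It follows that the checking of a run can be divided between two automata, each with half the memory, at a price of at least one and at most constantly many strata.
The recursion theorem turns this saving of memory into undecidability.
That last step follows the method of recursive compression, known from self-simulating tilings and quantum interactive proofs \cite{DRS,MIP,MNY}.
An earlier undecidable separation problem for regular tree languages, concerning deterministic tree-walking automata, was obtained by different means in \cite{Bojanczyk}, building on \cite{Kopczynski}.

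Sections~\ref{sec:LP} and \ref{sec:DL} give the background on logic programs and defeasible theories, and Section~\ref{sec:aut} introduces the automata.
Section~\ref{sec:ann} shows how runs are hidden and read, and Section~\ref{sec:trans} uses this to compress automata.
Section~\ref{sec:main} proves the main theorem.
Section~\ref{sec:exec} draws the consequences for execution.

\section{Logic Programming} \label{sec:LP}

We first fix terminology, and then describe a limit on what stratified programs can distinguish.

\subsection{Syntax and Semantics}

Programs are finite, safe \Datalog{} programs, and may use constants, $=$ and $\neq$.
Predicates are either \emph{extensional}, occurring in no head, or \emph{intensional}.
A \emph{database} is a finite set of ground extensional atoms.

A program \emph{has $k$ strata} if its intensional predicates can be given ranks in $\{1,\dots,k\}$, with extensional predicates at rank $0$, so that the head of each clause has rank at least that of each positive body atom and greater than that of each negated one.
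It is \emph{stratified} if it has $k$ strata for some $k$, and it is then evaluated one rank at a time.
A program is \emph{hierarchical} if no predicate depends on itself, and \emph{call-consistent} if none does so through an odd number of negations.
It is \emph{linear} if each clause has at most one body atom that is mutually recursive with its head.

\emph{Fitting's model} \cite{Fitting} is the least three-valued interpretation in which an atom is true if some ground clause for it has a true body, and false if every ground clause for it has a false body literal.
The \emph{well-founded model} \cite{WF91} also makes unfounded sets false.
The two coincide if no predicate depends on itself through positive literals alone.
Indeed, the members of an unfounded set are then false in Fitting's model, by induction along the positive dependencies.

Our extensional predicates are a unary predicate $\mt{node}$, a binary predicate $\mt{e}$, and finitely many unary \emph{labels}.
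A clause is \emph{modal} if it has one of the forms
\[
\begin{array}{l}
p(X) \IF \mt{node}(X),\ L(X). \\
p(X) \IF \mt{node}(X),\ L(X),\ \mt{e}(X,Y),\ \mt{node}(Y),\ L'(Y).
\end{array}
\]
where $L$ and $L'$ are lists of unary literals, in the variable shown, that do not involve $\mt{node}$.
A program is modal if all its clauses are.
We leave the $\mt{node}$ atoms unwritten, and speak of successors, paths and cycles only among nodes.

\subsection{Stratified Programs on Trees}

A \emph{tree} is finite, rooted and unordered, and has one label on each node.
We write $a[t_1,\dots,t_n]$ for the tree with root label $a$ and children $t_1,\dots,t_n$, and identify a node with its subtree when convenient.
A tree is also a database, in which $\mt{e}$ leads from parent to child.
Its nodes are taken to be distinct from the constants of any program under discussion.

A \emph{test} is a linear stratified modal program with a distinguished predicate.
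It \emph{holds of} a tree if that predicate holds at the root.
Modal clauses look only at successors and cannot count them.
Hence a test holds at a node of a tree iff it holds of that subtree.
More generally, if the part of a database reachable from a node unfolds to a tree, then a test holds at the node iff it holds of that tree.

For lower bounds we use the nested simulations of \cite{GV}.
Let $s \leq_0 t$ hold for all trees.
Let $s \leq_{k+1} t$ hold if the roots have the same label, $t \leq_k s$, and each child of $s$ is $\leq_{k+1}$ some child of $t$.
We write $s \equiv_k t$ if $s \leq_k t$ and $t \leq_k s$.
By induction on $k$ and on height, each $\leq_k$ is a preorder, and $s \leq_{k+1} t$ implies $s \equiv_k t$.

A \emph{context} is a tree with a distinguished node, its \emph{port}.
The path from the root to the port is its \emph{spine}.

\begin{lemma} \label{lem:sim}
\begin{enumerate}
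\item
Let $s$ and $t$ have the same root label, and let each child of $t$ be $\leq_k$ some child of $s$.
If each child of $s$ is $\leq_k$ some child of $t$, then $s \equiv_k t$.
If each child of $s$ is $\leq_{k+1}$ some child of $t$, then $s \leq_{k+1} t$.
\item
Let $Z_0 \equiv_k Z_1$, $Y_0 = b[Z_1]$ and $Y_1 = b[Z_0,Z_1]$.
Then $a[Y_1] \equiv_{k+1} a[Y_0,Y_1]$.
\item
Let $s'$ and $t'$ arise from $s$ and $t$ by replacing each node $v$ by a context $C_v$, with the children of $v$ attached at the port.
Suppose that, whenever $u$ and $v$ have the same label, the spines of $C_u$ and $C_v$ carry the same sequence of labels, and each subtree hanging off a spine node of one is $\equiv_k$ to a subtree hanging off the corresponding node of the other.
Then $s \equiv_k t$ implies $s' \equiv_k t'$.
\end{enumerate}
\end{lemma}
\begin{proof}
1.
The first claim is trivial for $k=0$.
For $k>0$, induction gives $s \equiv_{k-1} t$, and the definition then gives $\leq_k$ in both directions.
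The second claim follows from the first and the definition.

2.
Part 1 gives $Y_0 \leq_{k+1} Y_1$.
Now apply part 1 with $k+1$ in place of $k$.

3.
We show, for $1 \leq j \leq k$, that if $u \leq_j v$ then each spine node of $C_u$ is $\leq_j$ the corresponding node of $C_v$, both taken in the new trees.
The induction is on $j$ and then on the height of the spine node.
The labels agree.
The reverse relation $\leq_{j-1}$ is trivial if $j=1$, and otherwise follows from $v \leq_{j-1} u$.
A child of the spine node that hangs off the spine is matched by hypothesis.
Any other child is the next spine node, or the root of $C_{u'}$ for a child $u'$ of $u$, and is matched by the inner induction.
\end{proof}

Let $t^w$ be obtained from $t$ by repeating every child $w$ times, recursively.
The next proposition is a form of the argument of \cite{Dahlhaus,Kolaitis}.
Note that it does not depend on the number of clauses.

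\begin{propn} \label{prop:inv}
Let $P$ have $k \geq 1$ strata and at most $w \geq 1$ variables per clause.
If $s \equiv_k t$, then each unary predicate of $P$ holds at the root of $s^w$ iff it holds at the root of $t^w$.
\end{propn}
\begin{proof}
By Lemma~\ref{lem:sim}.1 and induction on height, $s^w \equiv_k s$ and $t^w \equiv_k t$, so $s^w \equiv_k t^w$.
A \emph{$j$-matching} is an isomorphism $\phi$ from a non-empty ancestor-closed part of one of these two trees onto such a part of the other, with $u \leq_j \phi(u)$ for all $u$ in its domain.
We let $\phi$ fix the constants of $P$.
For $j \geq 1$, the inverse of a $j$-matching is a $(j-1)$-matching.

Suppose that $j \geq 1$ and the domain of $\phi$ consists of the root and the paths to fewer than $w$ nodes.
Then $\phi$ extends to the path to any further node.
For let $u$ be the last node of this path in the domain, and $u'$ the next node.
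Some child of $\phi(u)$ is $\geq_j u'$.
That child has at least $w$ copies, and fewer than $w$ children of $\phi(u)$ are in use.
So we can map $u'$ to an unused copy and continue downwards.

We claim that $j$-matchings preserve true atoms of rank at most $j$.
Every matching preserves the truth and falsity of extensional atoms and equalities, which settles $j=0$.
For $j \geq 1$ we use induction on $j$ and then on the stage at which the atom is derived.
Take a clause instance that derives it.
Restrict $\phi$ to the root and the paths to the values of the head variables, and extend it to the values of the other variables, one at a time.
The positive body atoms are preserved by the inner induction.
If the image of a negated atom were true then, applying the outer induction to $\phi^{-1}$, the atom itself would be true.
Hence the image of the body is true, and so is the image of the head.

The map between the roots is a $k$-matching in both directions, and the result follows.
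\end{proof}

\section{Defeasible Logics} \label{sec:DL}

We need only the part of $\DL(\partial)$ \cite{TOCL01} that has no strict rules or defeaters.
A \emph{theory} $D$ is a finite set of defeasible rules $r: B \Rightarrow q$ with an acyclic superiority relation $>$.
It is applied to a database $F$ of facts, and rules stand for their ground instances.
We write $\non q$ for the complement of a literal $q$.
At a point in a proof, a rule is \emph{applicable} if $+\partial$ has been proved for all its body literals, and \emph{discarded} if $-\partial$ has been proved for one of them.
The inference rules then reduce to the following.
\begin{description}
\item[$+\partial q$] may be inferred if $q \in F$, or if all of the following hold: some rule for $q$ is applicable; $\non q \notin F$; and each rule $s$ for $\non q$ is discarded or is inferior to an applicable rule for $q$.
\item[$-\partial q$] may be inferred if $q \notin F$ and one of the following holds: every rule for $q$ is discarded; $\non q \in F$; or some rule $s$ for $\non q$ is applicable and every rule for $q$ superior to $s$ is discarded.
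\end{description}

A theory is \emph{modal} if its rules have the forms of modal clauses, with $\neg$ in place of $\mt{not}$, and with heads $p(X)$ or $\neg p(X)$.
A stratified program \emph{computes} a literal $q(X)$ of $D$ on a class of databases if one of its predicates holds, on every database in the class, of exactly those $a$ for which $+\partial q(a)$ is provable.
It \emph{executes} $D$ if it computes the head of every rule.

Negation-as-failure can be expressed by a weak default rule; see \cite{AMB,Maier} for translations of this kind.
Given a modal program $P$, let $D(P)$ contain a rule $d_p: \mt{node}(X) \Rightarrow \neg p(X)$ for each unary predicate $p$ other than $\mt{node}$.
For each clause $p(X) \IF B$, let it contain the rule $B \Rightarrow p(X)$, with $\mt{not}$ replaced by $\neg$, and let this rule be superior to $d_p$.

\begin{propn} \label{prop:embed}
Let $P$ be modal, $a$ be a node of a database, and $p$ be a unary predicate other than $\mt{node}$.
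Then $D(P)$ proves $+\partial p(a)$ iff $p(a)$ is true in Fitting's model, and proves $+\partial \neg p(a)$ iff $p(a)$ is false there.
\end{propn}
\begin{proof}
An extensional atom receives $+\partial$ if it is a fact and $-\partial$ otherwise, and the negation of a label at a node receives the opposite tag.
Let $p$ be intensional.
The rule $d_p$ is applicable at $a$ and inferior to every rule for $p(a)$.
So the conditions for $+\partial p(a)$ and for $-\partial \neg p(a)$ both reduce to ``some rule for $p(a)$ is applicable''.
The conditions for $-\partial p(a)$ and for $+\partial \neg p(a)$ both reduce to ``every rule for $p(a)$ is discarded''.
These are the two conditions that generate Fitting's model.
\end{proof}

\section{Tree Automata with Registers} \label{sec:aut}

An \emph{automaton} $\A = (\Sigma,Q,q_0,q_1,r,\delta)$ has a set $\Sigma$ of labels, a set $Q$ of states, two start states $q_0$ and $q_1$, one-bit registers $1,\dots,r$, and a set $\delta$ of transitions.
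A transition has the form $(q,a,\iota,S)$, where $q \in Q$ is its \emph{source}, $a \in \Sigma$, $S \subseteq Q$ has at most two elements, and $\iota$ is an instruction.
An instruction is $\mt{skip}$, an assignment $i := \beta$, a comparison $i = \beta$, or $\mt{clear}$, which sets all registers to $0$.
Here $\beta \in \{0,1\}$.

A \emph{run from $q$} on a tree gives each node a transition, with source $q$ at the root.
A node with transition $(p,a,\iota,S)$ must have label $a$, and $S$ must be exactly the set of sources at its children.
Any number of children may share a source, as in the automata of \cite{JW}.
The registers are $0$ on arrival at the root.
Each node executes its instruction and passes the resulting contents to all its children.
The run \emph{respects} register $i$ if all comparisons on $i$ succeed.
For $\beta \in \{0,1\}$, $L_\beta(\A)$ is the set of trees with a run from $q_\beta$ that respects all registers.

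The size of $\A$ is $|\A| = |\Sigma|+|Q|+|\delta|+r$.
We number the labels, states and transitions consecutively, and use a description of $\A$ whose length is at least $|\A|$ and at most polynomial in $|\A|$.

We measure the difficulty of separating the two languages from below and from above.
We say $\A$ is \emph{$k$-hard} if there are $t_0 \in L_0(\A)$ and $t_1 \in L_1(\A)$ with $t_0 \equiv_k t_1$.
For $h \in \mathbb{N} \cup \{\infty\}$, let $\sep_h(\A)$ be the least number of strata in a test that, among trees of height at most $h$, holds of all members of $L_1(\A)$ and of no member of $L_0(\A)$.
It is $\infty$ if there is no such test.

\begin{example} \label{ex:game}
In the \emph{win-move game} a node is won iff it has a child that is not won.
Using one label, which we omit, put $W^0_0 = [\,]$, $W^0_1 = [[\,]]$ and
\[
W^{k+1}_0 = \big[\,[W^k_0,W^k_1]\,\big], \qquad
W^{k+1}_1 = \big[\,[W^k_1],\ [W^k_0,W^k_1]\,\big].
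\]
Then $W^k_1$ is won, $W^k_0$ is not, and $W^k_0 \equiv_k W^k_1$ by Lemma~\ref{lem:sim}.2.
So the two-state automaton for the game is $k$-hard for every $k$.
\end{example}

\section{Annotated Trees} \label{sec:ann}

Fix an automaton $\A$, and identify its transitions with the numbers $1,\dots,N$.
We shall write a run of $\A$ into a tree, using the values of games rather than labels.

\subsection{Hiding a Run}

Let $\Sigma^+$ extend $\Sigma$ with five new labels $\lx,\ly,\lz,\lc,\lf$.
Nodes labelled $\lx$, $\ly$ or $\lz$ are \emph{positions}, nodes labelled $\lc$ are \emph{cells}, and nodes with a label in $\Sigma$ are \emph{$\Sigma$-nodes}.
The \emph{value} $\val(v)$ of a node is $1$ if some child of $v$ is a position with value $0$, and is $0$ otherwise.
The value of a tree is that of its root.
A tree is \emph{well-formed} if every $\lz$-node has a $\Sigma$-node as a child, and labels obey the following table.
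\[
\begin{array}{l|c|c|c|c|c|c}
\mbox{label of a node} & \lx & \ly & \lz & \Sigma & \lf & \lc \\ \hline
\mbox{allowed labels of children} & \ly & \lz & \lx,\ \Sigma & \lc,\ \lf & \Sigma & \lc,\ \lx
\end{array}
\]
The \emph{skeleton children} of a $\Sigma$-node are the children of its $\lf$-children.
Following skeleton children from a $\Sigma$-node $u$ gives a tree over $\Sigma$, the \emph{skeleton} of $u$.

A \emph{reading} $\mu$ of a well-formed tree assigns a bit to each $\lz$-node.
We extend it to $\ly$-nodes, then to $\lx$-nodes, and then to cells, by the equation that defines $\val$.
This involves no recursion.
The true values form one reading, also written $\val$.
Under $\mu$, a $\Sigma$-node $u$ \emph{names} the transition $d$ if there is a path $u,c_1,\dots,c_d$ in which the $c_i$ are cells and $\mu(c_d)=1$.

Let $I$ be a set of registers and $v$ be a $\lz$-node.
Let $\beta$ be $1$ if $v$ has an $\lx$-child to which $\mu$ assigns $0$, and $0$ otherwise.
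We say $v$ is \emph{$I$-correct under $\mu$} if, for each $\Sigma$-child $u$ of $v$,
\begin{itemize}
\item every node in the skeleton of $u$ names exactly one transition, and
\item these transitions form a run from $q_\beta$ that respects the registers in $I$.
\end{itemize}
This depends only on the bits that $\mu$ assigns to $\lz$-nodes \emph{strictly below} $v$.
Under $\val$ we have $\beta = \val(v)$.
A tree is \emph{$I$-valid} if it is well-formed and all its $\lz$-nodes are $I$-correct under $\val$.
We omit $I$ when it is the set of all registers.

The values of valid trees are harder to distinguish than the languages of $\A$.

\begin{propn} \label{prop:hide}
Let $j = 0$, or let $\A$ be $k$-hard and $j \leq k+1$.
Then there are valid trees $H^j_0 \equiv_j H^j_1$, with root label $\lx$ and with values $0$ and $1$ respectively.
\end{propn}
\begin{proof}
Take $H^0_0 = \lx[\,]$ and $H^0_1 = \lx[\ly[\,]]$.
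Suppose that $H^j_0$ and $H^j_1$ are defined and $j \leq k$.
For a transition $d$, let $K_d$ be a path of $N+1$ cells in which the $d$th cell has the additional child $H^j_0$, the other cells among the first $N$ have the additional child $H^j_1$, and the last cell is a leaf.
Only the $d$th cell of this path has value $1$.
By Lemma~\ref{lem:sim}.1, all the $K_d$ are $\equiv_j$ to one another.

Choose $s_0 \equiv_k s_1$ with $s_\beta \in L_\beta(\A)$, together with witnessing runs.
Form $s'_\beta$ by replacing each node of $s_\beta$, with label $a$ and transition $d$, by the context $a[K_d,\lf[\,]]$ whose port is the $\lf$-node.
The skeleton of $s'_\beta$ is $s_\beta$, and its nodes name the chosen run.
By Lemma~\ref{lem:sim}.3, $s'_0 \equiv_j s'_1$.
Hence the trees $Z_\beta = \lz[s'_\beta, H^j_{1-\beta}]$ are valid, have value $\beta$, and satisfy $Z_0 \equiv_j Z_1$.
Put
\[
H^{j+1}_0 = \lx\big[\,\ly[Z_0,Z_1]\,\big], \qquad
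H^{j+1}_1 = \lx\big[\,\ly[Z_1],\ \ly[Z_0,Z_1]\,\big].
\]
These are valid, have the required values, and are $\equiv_{j+1}$ by Lemma~\ref{lem:sim}.2.
\end{proof}

\subsection{Reading a Run}

Conversely, a test for $\A$ reveals the values in a valid tree.
The second part of the next proposition is the central step of the paper.
It says that separation remains possible when each side guarantees only its own share of validity.

\begin{propn} \label{prop:read}
There is an absolute constant $c$ with the following property.
Let $\sep_h(\A)$ be finite, and let $I_0 \cup I_1$ be the set of all registers.
Then there are tests $T_1$ and $T_2$ with $\sep_h(\A)+c$ strata such that, among trees of height at most $h$,
\begin{enumerate}
\item $T_1$ holds of a valid tree iff its value is $1$;
\item $T_2$ holds of every $I_1$-valid tree with value $1$, and of no $I_0$-valid tree with value $0$.
\end{enumerate}
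\end{propn}
\begin{proof}
Let $T$ be a test witnessing $\sep_h(\A)$, and consider a well-formed tree of height at most $h$.
Define a reading $\sigma$ by $\sigma(v)=1$ iff $T$ holds of the skeleton of some $\Sigma$-child of $v$.

If $v$ is correct under $\val$, then $\sigma(v) = \val(v)$.
This is because $v$ has at least one such skeleton, and all of them belong to $L_{\val(v)}(\A)$ and have height at most $h$.
So in a valid tree $\sigma$ agrees with $\val$ on all positions and cells, while the other nodes have value $0$.
We let $T_1$ say that the root is a position or cell to which $\sigma$ assigns $1$.

It also follows that if all $\lz$-nodes strictly below a $\lz$-node $v$ are correct under $\val$ then, for every $I$,
\begin{equation} \label{eq:agree}
v \mbox{ is $I$-correct under } \sigma \quad\mbox{iff}\quad v \mbox{ is $I$-correct under } \val .
\end{equation}
In particular, a lowest $\lz$-node that is incorrect under at least one of the two readings is incorrect under both.
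So a subtree contains an incorrect node under $\sigma$ iff it contains one under $\val$.
Call an incorrect $\lz$-node a \emph{first error} if there is no incorrect $\lz$-node strictly below it.
The two readings therefore have the same first errors, and (\ref{eq:agree}) holds at each of them.
Let $T_2$ say that, under $\sigma$,
\begin{quote}
some first error is not $I_0$-correct, or there is no first error and $T_1$ holds.
\end{quote}

If there is no first error then the tree is valid, and $T_2$ holds iff its value is $1$.
Suppose there is a first error.
A node that is both $I_0$-correct and $I_1$-correct is correct, since both conditions concern the same named runs.
So in an $I_1$-valid tree the first error is not $I_0$-correct, and $T_2$ holds.
In an $I_0$-valid tree every first error is $I_0$-correct, and $T_2$ fails.

It remains to write these conditions as tests.
To run $T$ on skeletons, replace each clause $p(X) \IF L(X), \mt{e}(X,Y), L'(Y)$ by
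\[
p(X) \IF L(X),\ \mt{e}(X,Y),\ \lf(Y),\ p'(Y). \qquad\quad
p'(X) \IF \mt{e}(X,Y),\ L'(Y).
\]
with a new predicate $p'$.
This preserves linearity and the number of strata.
Hierarchical modal clauses, with negation nested to a bounded depth, now define $\sigma$, its extension, the naming of each transition, and the local conditions on a run.
The presence of a violation of those conditions in a skeleton is a linear recursion.

For a register $i$ and bit $\beta$, let $\mt{fails}_{i,\beta}$ hold at a $\Sigma$-node if its instruction is the comparison $i = 1-\beta$, or if $\mt{fails}_{i,\beta'}$ holds at a skeleton child, where $\beta'$ is the content of register $i$ after the instruction is applied to content $\beta$.
This is a linear recursion, and a named run respects $i$ iff $\mt{fails}_{i,0}$ is false at its root.
So $I$-correctness under $\sigma$ is definable.
Two further linear recursions search for incorrect descendants and for first errors that are not $I_0$-correct.
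All registers and transitions are handled in parallel, so the number of added strata does not depend on $\A$.
\end{proof}

\section{Transforming the Automata} \label{sec:trans}

We give two transformations.
The first removes registers at polynomial cost, and the second uses registers to represent exponentially many states.
Neither preserves the languages, but both preserve hardness and separability.

\subsection{Removing Registers}

Given $\A$, let $I_1$ consist of its first $\lceil r/2 \rceil$ registers and $I_0$ of the others.
The automaton $\Half(\A)$ has labels $\Sigma^+$ and $\lceil r/2 \rceil$ registers.
Its states form two disjoint \emph{sides}, $0$ and $1$, and side $b$ uses the registers to represent those in $I_b$.
Each side has a copy of $Q$ and the states $\lx_\beta, \ly_\beta, \lz_\beta$ for $\beta \in \{0,1\}$, $\lf_d$ for $1 \leq d \leq N$, and $\lc_d$ for $0 \leq d \leq N$.
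The transitions of side $b$ are as follows.
\begin{itemize}
\item
For each $B \subseteq \{0,1\}$, with $\beta = 1$ if $0 \in B$ and $\beta = 0$ otherwise:
\[
(\lx_\beta, \lx, \mt{skip}, \{\ly_\gamma \mid \gamma \in B\})
\quad\mbox{and}\quad
(\ly_\beta, \ly, \mt{skip}, \{\lz_\gamma \mid \gamma \in B\}).
\]
\item
For each $\beta$: $(\lz_\beta, \lz, \mt{clear}, \{\lx_{1-\beta}, q_\beta\})$.
\item
For each transition $d = (q,a,\iota,S)$ of $\A$:
\[
(q, a, \iota^b, \{\lc_d, \lf_d\}) \quad\mbox{and}\quad (\lf_d, \lf, \mt{skip}, S).
\]
Here $\iota^b$ is $\mt{skip}$ if $\iota$ is an assignment or comparison on a register outside $I_b$.
Otherwise it is $\iota$, with any register renumbered.
\item
$(\lc_d, \lc, \mt{skip}, \{\lx_1, \lc_{d-1}\})$ for $d \geq 2$, together with
\[
(\lc_1, \lc, \mt{skip}, \{\lx_0, \lc_0\}), \quad
(\lc_0, \lc, \mt{skip}, \{\lx_1, \lc_0\}), \quad
(\lc_0, \lc, \mt{skip}, \emptyset).
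\]
\end{itemize}
The start state for $L_b(\Half(\A))$ is the state $\lx_b$ of side $b$.
Clearly $|\Half(\A)| = O(|\A|)$, and $\Half(\A)$ can be computed in logarithmic space.

\begin{propn} \label{prop:half}
$\Half(\A)$ is $0$-hard, and it is $(k+1)$-hard if $\A$ is $k$-hard.
For every $h$, $\sep_h(\Half(\A)) \leq \sep_h(\A) + c$.
\end{propn}
\begin{proof}
Consider a tree in $L_b(\Half(\A))$ with a witnessing run.
The transitions force the tree to be well-formed.
By induction on height, a position in state $\lx_\beta$, $\ly_\beta$ or $\lz_\beta$ has value $\beta$.
So a cell has value $1$ iff its state is $\lc_1$, and a $\Sigma$-node that uses the copy of $d$ names $d$ and nothing else.
The named transitions on a skeleton directly below a $\lz$-node with value $\beta$ thus form a run of $\A$ from $q_\beta$.
The registers are cleared at the $\lz$-node and then follow the instructions of that run on $I_b$, so the run respects $I_b$.
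Hence the tree is $I_b$-valid and has value $b$, and Proposition~\ref{prop:read}.2 gives the bound on $\sep_h$.

Each tree $H^j_\beta$ constructed in Proposition~\ref{prop:hide} has a run from $\lx_\beta$ on either side.
Positions receive the states for their values, $\Sigma$-nodes use the copies of the transitions they name, and the cells of $K_d$ count down from $\lc_d$.
All comparisons succeed because the tree is valid.
So $H^j_b \in L_b(\Half(\A))$, which proves the claims about hardness.
\end{proof}

Let $\Elim(\A)$ be obtained by applying $\Half$ once, and then repeatedly until at most one register remains.
That register is moved into the state, which at most doubles the size and does not change the languages.

\begin{corollary} \label{cor:elim}
$\Elim(\A)$ has no registers, and can be computed in space $O(\log^2 |\A|)$.
It is $0$-hard, and it is $(k+1)$-hard if $\A$ is $k$-hard.
For every $h$, $\sep_h(\Elim(\A)) \leq \sep_h(\A) + O(\log |\A|)$.
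\end{corollary}
\begin{proof}
There are $O(\log |\A|)$ rounds, each multiplying the size by at most a constant.
So all intermediate automata have size $|\A|^{O(1)}$.
We compose the rounds in the usual way, recomputing each symbol of an intermediate result when it is needed, which takes space $O(\log |\A|)$ per round.
The other claims follow from Proposition~\ref{prop:half}.
\end{proof}

\subsection{Introducing Registers}

A \emph{generator} is a deterministic Turing machine with a read-only input, a binary work tape and a write-only output.

\begin{propn} \label{prop:sim}
From a generator $G$, an input $u$ and a number $m$ in unary, one can compute in logarithmic space an automaton $\Sim(G,u,m)$ with the following properties.
Suppose that $|G|, |u| \leq m$, and that $G$ halts on $u$ within work space $m$, having printed an automaton $\B$ without registers.
Then
\begin{enumerate}
\item if $\B$ is $k$-hard, so is $\Sim(G,u,m)$;
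\item $\sep_h(\Sim(G,u,m)) \leq \sep_h(\B) + 1$, for every $h$;
\item $\sep_h(\Sim(G,u,m)) = 1$ if $h < 2^m$.
\end{enumerate}
\end{propn}
\begin{proof}
Under the hypothesis $G$ has $2^{O(m)}$ configurations, so its output has length $2^{O(m)}$.
The labels and states of $\B$ can therefore be written with exactly $c_0 m$ bits, for an absolute constant $c_0$.

The new automaton has labels $\#$, $\$$, $0$ and $1$.
Its registers hold the tape, of length $m^{O(1)}$, of a fixed nondeterministic machine that can simulate generators.
Its states record the state and head position of that machine.
A step of the machine is carried out by a bounded number of comparisons and assignments, at $\#$-nodes, using transitions whose set $S$ is a singleton.
From its start state for $\beta$, the automaton writes $G$, $u$ and $m$ on the tape, and runs $G$ to find the state $q_\beta$ of $\B$.
This becomes the \emph{current state} $q$.
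It then proceeds as follows.
\begin{enumerate}
\item[(a)]
At $\#$-nodes, it counts to $2^m$, and guesses a label $a$ and a set $S$ of at most two states of $\B$.
It runs $G$ on $u$, without storing the output, to check that $(q,a,\mt{skip},S)$ is a transition of $\B$.
(Without registers, $\mt{clear}$ is the same as $\mt{skip}$.)
If the check fails, no transition is available.
Otherwise it may idle for any number of $\#$-nodes.
\item[(b)]
It reads a $\$$-node and sends two states to the children.
The first reads a path of $c_0 m$ nodes labelled $0$ or $1$, ending in a leaf, and compares these labels with the stored bits of $a$.
\item[(c)]
The second reads one $\#$-node and sends $|S|$ states to its children.
The $i$th of them makes the $i$th member of $S$ the current state, and returns to (a).
\end{enumerate}
This automaton has polynomial size, and is written down in logarithmic space \emph{without running $G$}.
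Both its languages contain only trees of height at least $2^m$, which proves part 3.

For part 1, take $s_0 \equiv_k s_1$ with $s_\beta \in L_\beta(\B)$, and witnessing runs.
Replace each node with label $a$ by a context consisting of a path of $\ell$ nodes labelled $\#$, followed by a $\$$-node with two children: a path spelling $a$, and a $\#$-node that is the port.
Choose one $\ell$ large enough for all the computations that the two runs require.
By idling, the new automaton accepts the resulting trees from the respective start states.
They are $\equiv_k$ by Lemma~\ref{lem:sim}.3.

For part 2, consider a tree in $L_\beta(\Sim(G,u,m))$.
We decode each $\$$-node into a tree over the labels of $\B$.
Its label is the word spelled directly below it, which is the same on every such path.
Its children are the decodings of the $\$$-nodes reached from it through $\#$-nodes only.
Nodes that share a state continue independently from the same register contents, and a branch that enters (a) cannot end before reaching a $\$$-node.
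So the transitions checked in (a) form a run of $\B$ on each decoded tree.
In particular, there is a topmost $\$$-node, and every topmost $\$$-node decodes to a member of $L_\beta(\B)$.

Now take a test for $\B$.
Define the labels of $\B$ at $\$$-nodes by negation-free hierarchical clauses, in a new lowest stratum.
In each clause, replace $\mt{e}(X,Y), L'(Y)$ by $\mt{e}(X,Y), p'(Y)$, where $p'$ is new and
\[
p'(X) \IF \$(X),\ L'(X). \qquad\quad p'(X) \IF \#(X),\ \mt{e}(X,Y),\ p'(Y).
\]
Pass from the root to a topmost $\$$-node in the same way.
The result is a test with one more stratum.
It is correct up to height $h$, because decoding does not increase height.
\end{proof}

\subsection{The Resulting Automaton}

In the following, $M$ is a Turing machine started on a blank tape, and $|M|$ is the length of its code.

\begin{theorem} \label{thm:aut}
From $M$ one can compute an automaton $\A_M$ without registers such that
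\begin{enumerate}
\item if $M$ halts, then $\sep_\infty(\A_M)$ is finite;
\item if $M$ runs for at least $k$ steps, then $\A_M$ is $k$-hard;
\item $\sep_h(\A_M) = O((|M| + \log\log h)^2)$, for all finite $h \geq 4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\B_0$ be an automaton without registers whose two languages consist of one leaf each, with different labels.
It is $0$-hard, and $\sep_\infty(\B_0) = 1$.
Write $m_n = 2^{|M|+n}$.
By the recursion theorem, a machine may begin by writing its own code on its work tape, at a constant cost in space \cite{Sipser}.
So there is a single generator $G$ that behaves as follows on input $(M,n)$.
\begin{quote}
If $M$ halts within $n$ steps, print $\B_0$.
Otherwise print $\Elim(\Sim(G,(M,n+1),m_{n+1}))$.
\end{quote}
Since $\Sim$ uses the code of $G$ without running it, $G$ always halts, and prints an automaton $\A_n$ without registers.

We bound the space used by $G$.
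Simulating $M$ for $n$ steps takes space $O((|M|+n)^2)$.
The input and output of $\Sim$ are recomputed when needed, rather than stored.
Both have length $m_{n+1}^{O(1)}$, so by Corollary~\ref{cor:elim} the printing also takes space $O((|M|+n)^2)$.
The constants do not depend on $M$ or $n$.
Hence, once the code of $M$ is padded to a certain fixed length, the work space of $G$ on $(M,n)$, the length of that input and $|G|$ are all at most $m_n$, for every $n$.
Proposition~\ref{prop:sim} therefore applies with $\B = \A_{n+1}$.

Every $\A_n$ is $0$-hard.
If $M$ does not halt within $n$ steps then, by Corollary~\ref{cor:elim} and Proposition~\ref{prop:sim},
\begin{enumerate}
\item[(i)] $\A_n$ is $(j+1)$-hard whenever $\A_{n+1}$ is $j$-hard;
\item[(ii)] $\sep_h(\A_n) \leq \sep_h(\A_{n+1}) + O(|M|+n)$, for every $h$;
\item[(iii)] $\sep_h(\A_n) = O(|M|+n)$ if $h < 2^{m_{n+1}}$.
\end{enumerate}
Let $\A_M = \A_0$.
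If $M$ halts then some $\A_n$ is $\B_0$, and (ii) with $h = \infty$ gives part 1.
Applying (i) for $n = k-1,\dots,0$ gives part 2.
For part 3, let $n$ be the smaller of $\lceil \log_2\log_2 h \rceil$ and the running time of $M$.
Either $\A_n = \B_0$ or (iii) applies, and $n$ applications of (ii) complete the proof.
\end{proof}

\section{Correctness of the Reduction} \label{sec:main}

We now turn the annotated trees of $\A_M$ into a theory.
Since $\A_M$ has no registers, validity is a local matter once the values are known.
Call a node \emph{faulty} if one of the following holds.
\begin{itemize}
\item
It does not have exactly one label from $\Sigma^+$, or it and its children violate well-formedness.
\item
It is a $\Sigma$-node that does not name exactly one transition.
\item
It is a $\Sigma$-node that names $(q,a,\iota,S)$, and either its label is not $a$, or $S$ is not the set of sources of the transitions named by its skeleton children.
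\item
It is a $\lz$-node with value $\beta$, and one of its $\Sigma$-children names a transition whose source is not $q_\beta$.
\end{itemize}
A tree without faulty nodes is valid.
Conversely, a valid tree with root label $\lx$ has no faulty nodes, since each of its $\Sigma$-nodes lies in a skeleton directly below a $\lz$-node.

Let $P^0$ consist of hierarchical modal clauses that define $\mt{pos}$ (being a position) from the labels and $\mt{fault}$ (being faulty) from the labels and $\mt{win}$, together with
\[
\mt{win}(X) \IF \mt{e}(X,Y),\ \mt{pos}(Y),\ \NOT \mt{win}(Y).
\qquad\quad
\mt{ok}(X) \IF \NOT \mt{fault}(X).
\]
At nodes from which no cycle is reachable, $P^0$ has a two-valued meaning, obtained by induction on height, in which $\mt{win}$ expresses value $1$.

The program $P_M$ stops this evaluation above a fault.
It is obtained by adding the literal $\NOT\mt{blocked}(X)$ to every clause of $P^0$, and then adding the clauses
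\[
\mt{blocked}(X) \IF \mt{e}(X,Y),\ \NOT \mt{ok}(Y).
\qquad\quad
p(X) \IF \mt{blocked}(X),\ \NOT \mt{blocked}(X).
\]
with one clause of the second form for each intensional predicate $p$ of $P^0$.
Let $D_M = D(P_M)$.

\begin{theorem} \label{thm:main}
The modal theory $D_M$ can be computed from $M$, and has the following properties.
\begin{enumerate}
\item
If $M$ halts, then a linear stratified program executes $D_M$ on all databases.
\item
If $M$ runs for at least $k$ steps, then no program with $k$ strata computes $\mt{win}(X)$, even on trees.
In particular, no stratified program does so if $M$ does not halt.
\item
For every $h \geq 4$, a linear program with $O((|M| + \log\log h)^2)$ strata and at most three variables per clause executes $D_M$ on all databases with at most $h$ nodes.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:embed}, we can work with Fitting's model of $P_M$.
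Call a node \emph{ready} if $\mt{blocked}$ is false there.
At a node where $\mt{blocked}$ is true, all other intensional atoms are false.
At a node where it is undefined, they are all undefined, because of the clauses of the second form.

The atom $\mt{blocked}(a)$ becomes false only after $\mt{ok}(b)$ has become true for each successor $b$, and that happens only after $\mt{blocked}(b)$ has become false.
So no cycle is reachable from a ready node, all nodes reachable from it are ready, and on these nodes the model agrees with $P^0$.
By induction on height we obtain:
\begin{enumerate}
\item[(A)]
A node is ready iff no cycle is reachable from it and none of its proper descendants is faulty.
\end{enumerate}
The atom $\mt{ok}(b)$ becomes false exactly when $\mt{blocked}(b)$ has become true, or $b$ has been found ready and faulty.
By induction on the stages of the model in one direction, and on path length in the other, we obtain:
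\begin{enumerate}
\item[(B)]
$\mt{blocked}(a)$ is true iff a non-empty path leads from $a$ to a ready faulty node.
\end{enumerate}

\emph{Part 2.}
By Theorem~\ref{thm:aut} and Proposition~\ref{prop:hide}, there are trees $H_0 \equiv_k H_1$ without faulty nodes, with values $0$ and $1$.
Repeating children changes neither values nor faults.
So, for every $w$, (A) shows that $\mt{win}$ is true at the root of $(H_1)^w$ and false at the root of $(H_0)^w$.
Now apply Proposition~\ref{prop:inv}.

\emph{Parts 1 and 3.}
For part 1 let $h = \infty$.
In both cases $\sep_h(\A_M)$ is finite, by Theorem~\ref{thm:aut}.
Take the test $T_1$ of Proposition~\ref{prop:read}, with distinguished predicate $\mt{val}$.
Let $P^1$ consist of $T_1$ and $P^0$, with $\NOT\mt{win}(Y)$ replaced by $\NOT\mt{val}(Y)$ in the clause for $\mt{win}$.
This removes the only recursion in $P^0$.
The clauses for $\mt{fault}$ nest negation to a bounded depth, so $P^1$ is linear and has $\sep_h(\A_M) + O(1)$ strata.

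By (A), each proper descendant of a ready node unfolds to a valid tree, whose height is at most $h$.
So $\mt{val}$ gives its value, and $P^1$ agrees with $P^0$ at all ready nodes.
It follows that (A) remains true when faults are judged by $P^1$.
One direction is immediate.
For the other, suppose that no cycle is reachable from $a$ and $P^1$ finds no fault at a proper descendant of $a$.
By induction on height each proper descendant is ready, and hence is judged correctly by $P^1$.
So none is faulty, and $a$ is ready.

The transitive closure of $\mt{e}$ among nodes is defined by linear clauses with at most three variables, and from it we define the nodes that reach a cycle.
A constant number of further strata now give the ready nodes, by (A), and the nodes where $\mt{blocked}$ is true, by (B).
Any other intensional atom is true iff its node is ready and $P^1$ derives it.
It is false iff $\mt{blocked}$ is true at its node, or the node is ready and $P^1$ does not derive it.
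Negated labels are computed directly.
The bound in part 3 is that of Theorem~\ref{thm:aut}.3.
\end{proof}

\section{Executing Theories on Stratified Systems} \label{sec:exec}

We now read the theorem as a statement about implementations.

\subsection{Stratified Semantics}

\begin{corollary} \label{cor:undec}
Over all databases, over acyclic databases, and over trees:
\begin{enumerate}
\item
it is undecidable whether a modal theory of $\DL(\partial)$ can be executed by a stratified program;
\item
no computable function of such a theory bounds the number of strata needed, when such a program exists.
\end{enumerate}
Both claims remain true if the program must be linear, or need only compute one given literal.
\end{corollary}
\begin{proof}
In each version, Theorem~\ref{thm:main} shows that $D_M$ has a program of the required kind iff $M$ halts.
If $f$ were a computable bound then, by Theorem~\ref{thm:main}.2, every halting $M$ would halt in fewer than $f(D_M)$ steps.
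That would decide the halting problem.
\end{proof}

On acyclic data, $D_M$ has no recursion among ground atoms once the rule instances with an absent $\mt{e}$-fact are removed.
So the difficulty is already present in what is essentially the locally hierarchical case of \cite{Maher21}.
Call-consistency does not remove it either.

\begin{corollary}
Corollary~\ref{cor:undec} also holds for call-consistent modal \Datalog{} programs, where executing a program means computing the nodes at which each predicate is true, and those at which it is false, in the well-founded model.
\end{corollary}
\begin{proof}
We use the standard doubling of a program.
Give each intensional predicate $p$ of $P_M$ two copies $p^0$ and $p^1$.
Replace each clause by two, for $i = 0,1$, in which the head and positive intensional atoms have superscript $i$ and negated intensional atoms have superscript $1-i$.
Every dependency cycle now has an even number of negations.
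At each stage in the construction of Fitting's model, both copies of an atom have the truth value of the original.
There is no recursion through positive literals alone, so this model is the well-founded model.
\end{proof}

\subsection{The Scalable Logic}

One might instead try to execute a conventional theory by calling a scalable reasoner a fixed number of times.
We use two facts about $\DL(\pl^*)$.
First, a function-free range-restricted theory has the same positive conclusions as a safe stratified program, in which the facts appear only as unit clauses \cite{Maher21}.
Second, suppose that all rules are defeasible and no two have complementary heads.
Then, directly from the inference rules \cite{sdl}, the positive conclusions form the least set that contains the facts and is closed under those rules whose head does not contradict a fact.

\begin{corollary}
It is undecidable whether a modal theory of $\DL(\partial)$ can be executed by a finite sequence of function-free range-restricted $\DL(\pl^*)$ theories, each of which takes the database and the positive conclusions of its predecessors as facts.
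\end{corollary}
\begin{proof}
By the first fact such a sequence amounts to a stratified program, so there is none for $D_M$ unless $M$ halts.
If $M$ halts, take the program constructed for Theorem~\ref{thm:main}.1, which negates only unary predicates, at nodes.
Turn each stratum into a theory by replacing $\mt{not}$ with $\neg$, and adding $\mt{node}(X) \Rightarrow \neg p(X)$ for each negated predicate $p$.
Such a predicate has no rules in that stratum.
By the second fact, the theory computes the stratum.
\end{proof}

\subsection{Intermediate Theories}

Finally, we show that a theory can fail to be stratifiable without containing the game.
A \emph{pipeline over $D$} is a finite sequence of stages, each a stratified program or a call to $D$.
In a call, the nodes are tuples of some fixed length, the extensional relations are relations computed earlier, and all positive conclusions are returned.

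\begin{theorem}
Let $M$ be a machine that does not halt.
Then no stratified program executes $D_M$, and no pipeline over $D_M$ computes the won nodes of the win-move game, even on trees.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:main}.2.
Suppose that a pipeline solves the game, and that its calls use tuples of length at most $\ell$.
Let $w \geq 3\ell$ bound the number of variables per clause in its other stages.
The trees $(W^k_\beta)^w$ from Example~\ref{ex:game} have at most $(2w)^{2k+2}$ nodes.
So on these trees each call receives at most $h = 2^{O(k)}$ nodes.

Replace each call by the program of Theorem~\ref{thm:main}.3, with its variables expanded to tuples.
We obtain a program with at most $w$ variables per clause and $O(\log^2 k)$ strata that distinguishes the roots of $(W^k_0)^w$ and $(W^k_1)^w$.
For large $k$ this contradicts Proposition~\ref{prop:inv}.
\end{proof}

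\section{Conclusions}

We have shown that no algorithm recognises the $\DL(\partial)$ theories that a stratified \Datalog{} system without order or arithmetic can execute, even among modal theories over trees.
Any decidable sufficient condition, such as being hierarchical, must therefore miss some of them.
Nor can the remaining theories be characterised as those that encode the win-move game.

The construction drives the number of strata upwards without bound.
It leaves open whether execution with a \emph{given} number of strata is decidable for modal theories, and whether one can decide if a single call to a scalable defeasible logic suffices.

\end{document}
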